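# Instance-Optimal Euclidean and KL Projections onto the Permutahedron with Linear Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Lim and Wright project onto the permutahedron $\mathcal{PH}(c)\subset\mathbb R^n$ in $O(n\log d)$ time, where $d$ is the number of distinct entries of $c$. We determine how far this bound can be improved on each individual input, for exact Euclidean projection and for exact KL projection with positive data. Let $x$ be the projection of $z$, and let $L$ be the binary logarithm of the least number of vertices of a polytope nested between $\mathcal{PH}(x)$ and $\mathcal{PH}(c)$. Every always-correct algorithm that branches on linear tests of any arity and ends with an analytic formula needs $L-O(n\log(2+L/n))$ tests, on average over the orderings of $z$. This holds even if the algorithm is randomized and designed for the entries of $z$. Conversely, one always-correct randomized algorithm uses $L+O(n\log(2+L/n))$ expected tests on every input, and its deterministic version takes $O(n+L)$ time. For $c=(n,\dots,1)$, where $d=n$, the optimal cost ranges from $\Theta(n)$ to $\Theta(n\log n)$ even among inputs whose solution has a single pool.

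## 1 Introduction

The permutahedron $\mathcal{PH}(c)$ is the convex hull of the vectors obtained by permuting the entries of $c\in\mathbb R^n$. Projection onto it is a basic step in online learning of rankings, structured regularization and differentiable sorting. The usual method sorts the input $z$ and then runs the Pool Adjacent Violators algorithm (`PAV`). Lim and Wright (2016) showed that a full sort can be avoided when $c$ has only $d$ distinct entries. Their `MergeAndPool` algorithm takes $O(n\log d)$ time for the Euclidean and KL divergences, among others.

How much of the order of $z$ must an algorithm discover? If the projection is a vertex, the output reveals how the entries of $z$ fall into $d$ groups, and the usual counting bound for sorting applies. Elsewhere the output may reveal nothing: a point of $\mathcal{PH}(c)$ is its own projection. The cost then lies in verifying the answer, and an algorithm may try to save work by testing sums and other linear forms.

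We show that one geometric quantity governs all cases. For $x\in\mathcal{PH}(c)$, define

$$\nu(x)=\min\{|\mathcal V| : \mathcal{PH}(x)\subseteq\operatorname{conv}\mathcal V\subseteq\mathcal{PH}(c)\}.$$

Taking $x$ to be the projection of $z$, and logarithms to base 2, put

$$L=\log\nu(x),\qquad R=n\log(2+L/n).$$

Our results concern exact Euclidean projection, and exact KL projection with $c,z>0$. The model is the zero-error linear decision tree of Section 2.

- **Lower bound (Theorem 4.2).** For every $c$ and $z$, every algorithm makes at least $L-O(R)$ tests on average over the orderings of $z$.
- **Upper bound (Theorem 5.5).** A single algorithm, `SplitAndCertify`, makes at most $L+O(R)$ expected tests on every input. Its deterministic version runs in $O(n+L)$ time.
- **A formula (Theorem 3.3).** Up to $O(n)$, the number $L$ equals an explicit sum of local terms.

Hence the optimal time is $\Theta(n+L)$, and the optimal number of tests is $(1+o(1))L$ whenever $L/n\to\infty$. To this precision, the cost depends on $z$ and on the divergence only through the point $x$. Since $\nu(x)\le d^n$, the bound $O(n+L)$ is never worse than that of `MergeAndPool`, and it can be better by a factor $\log n$.

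**Related work.** Suehiro et al. (2012) showed that the projection preserves the order of the coordinates. The $O(n\log n)$ method of sorting and pooling appears in Negrinho and Martins (2014) and Blondel et al. (2020). We know of no earlier general bound better than that of Lim and Wright, and of no instance-wise lower bound away from the vertices.

Our notion of optimality is the random-order instance optimality of Afshani, Barbay and Chan (2017). They achieve it for convex hulls, up to a constant factor, against multilinear tests with a bounded number of arguments. Their entropy bounds and pruning arguments are the closest precedent for our work. Projection is also a planar hull problem, but its points are prefix sums in an unknown order, and the natural algorithms use tests with up to $n$ arguments. Our lower bound therefore proceeds differently, by counting faces of cells in the tradition of Yao and Rivest (1980).

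The algorithm borrows the bridge tree of Overmars and van Leeuwen (1981), the local-ratio rule of Bar-Yehuda and Even (1985), and sampled pivots as used for multiple selection by Kaligosi et al. (2005).

Section 2 fixes the model, and Section 3 studies $L$. Sections 4 and 5 give the two bounds, and Section 6 gives examples. Longer proofs are in the appendix.

## 2 Preliminaries

The vector $c_1\ge\dots\ge c_n$ is given in sorted order. We write $\Pi(z)$ for the Bregman projection of $z\in\Omega$ onto $\mathcal{PH}(c)$ in one of two cases:

- **Euclidean:** $\phi(u)=u^2/2$ and $\Omega=\mathbb R^n$.
- **KL:** $\phi(u)=u\log u$, with $\Omega=\mathbb R^n_{>0}$ and $c\in\Omega$.

All implied constants are absolute, and we may assume that $n$ exceeds an absolute constant.

**The model.** A *linear decision tree* branches on whether $f(z)\ge0$, where $f$ is any affine function. The inputs in $\Omega$ that reach a leaf form its *cell*. The leaf outputs a function of $z$ that is real-analytic on an open set containing the cell, such as a rational formula. This output must equal $\Pi(z)$ throughout the cell. Only tests are counted.

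A randomized algorithm is a distribution over correct trees. For our two divergences, sorting followed by `PAV` and `MergeAndPool` can both be written in this form. Running times refer to the real RAM.

**A hull formulation.** In the analysis we index the entries by rank, so that $z_1\ge\dots\ge z_n$, with ties broken by input position. Then $x=\Pi(z)$ is also nonincreasing. Let $C_k,X_k,Z_k$ denote prefix sums, and let $g_k=C_k-X_k\ge0$. We call $k\in\{0,\dots,n\}$ a *cut*, and say it is *tight* if $g_k=0$. Define:

| | $y_i$ | $P_k=(W_k,D_k)$ | $\sigma_i$ |
|---|---|---|---|
| Euclidean | $z_i-x_i$ | $(k,\ Z_k-C_k)$ | $1$ |
| KL | $z_i/x_i$ | $(C_k,\ Z_k)$ | $y_i$ |

The standard optimality conditions (see Lim and Wright, 2016) state that

$$y_1\ge\dots\ge y_n,\qquad y_k=y_{k+1}\ \text{ whenever } g_k>0. \tag{1}$$

Maximal runs of equal $y_i$ are called *pools*. Let $H$ be the upper convex hull of $P_0,\dots,P_n$, viewed as a concave function. Appendix A derives the familiar facts that

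$$H\text{ has slope }y_k\text{ on }[W_{k-1},W_k],\qquad H(W_k)-D_k=\sigma_kg_k. \tag{2}$$

## 3 Critical Blocks and Nested Polytopes

A *block* is a set of consecutive cuts $B=[a,b)=\{a,\dots,b-1\}$, where $1\le a<b\le n$. If we know only $x_a,x_b,X_a,X_b$, we can bound $X_k$ for $k\in B$ by

$$X^B_k=\min\{X_a+(k-a)x_a,\ \ X_b-(b-k)x_b\}\ \ge X_k .$$

Equality holds at $k=a$ and $k=b-1$, and enlarging $B$ can only increase the bound. Define $Z^B_k$ from $z$ in the same way.

We call $B$ *critical* if $x_a>x_b$ and $X^B_k\ge C_k$ for some $k\in B$. Such a $k$ is a *witness*. Any block containing a critical block is critical.

**Lemma 3.1.** *If $B=[a,b)$ is critical with witness $k$, then $x_a\ge c_k\ge x_b$. Moreover, some $p\in B$ satisfies $x_p>x_{p+1}$ and $x_p\ge c_k\ge x_{p+1}$.*

*Proof.* The witness satisfies

$$X_{a-1}+(k-a+1)x_a\ge C_k\ge C_{a-1}+(k-a+1)c_k,$$
$$X_b-(b-k)x_b\ge C_k\ge C_b-(b-k)c_k .$$

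Since $X\le C$, the first claim follows. If $c_k>x_b$, take the largest $p$ with $x_p\ge c_k$. Otherwise take the largest $p$ with $x_p>c_k$. □

For a set of cuts $p=\{p_1<\dots<p_r\}\subseteq[1,n)$, put $p_0=0$, $p_{r+1}=n$ and

$$M(p)=\frac{n!}{\prod_{j=1}^{r+1}(p_j-p_{j-1})!}.$$

The next lemma is the core of the lower bound. Its proof shows that some vertex of any nested polytope locates the coordinates of $x$ among the critical blocks, with bounded average error.

**Lemma 3.2.** *For any pairwise disjoint critical blocks $B_1<\dots<B_r$, there are cuts $p_j\in B_j$ such that $\nu(x)\ge12^{-n}M(p)$.*

Let $m_k$ be the size of the smallest critical block containing $k$, with $m_k=n$ if there is none. Define

$$E=\sum_{k=1}^{n-1}\log\frac n{m_k}.$$

**Theorem 3.3.** *For every $c$ and every nonincreasing $x\in\mathcal{PH}(c)$, we have $|L-E|=O(n)$.*

## 4 A Lower Bound for Every Input

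A tree that finishes quickly on the orderings of $z$ gives rise to a nested polytope with few vertices.

**Lemma 4.1.** *Fix a correct tree, $z\in\Omega$ and an integer $T\ge0$. There is a set $\mathcal V_T\subset\mathcal{PH}(c)$ with*

$$|\mathcal V_T|\le 2^T4^n\binom{T+2n}{n}$$

*whose convex hull contains $\pi x$ for every permutation $\pi$ such that the tree makes at most $T$ tests on $\pi z$.*

**Theorem 4.2.** *Consider Euclidean or KL projection, with any $c,z\in\Omega$. Every correct linear decision tree, deterministic or randomized, makes at least $L-O(R)$ expected tests on a uniformly random ordering of $z$.*

*Proof.* It suffices to treat a deterministic tree. Let $\tau$ be its average number of tests. We may assume $\tau\le L\le n\log n$. Put $T=\lfloor\tau n/(n-1)\rfloor\le\tau+2\log n$.

By Markov's inequality, the permutations on which the tree makes at most $T$ tests form a set of density at least $1/n$. Some $n^3$ left translates of this set cover the symmetric group, because random translates miss a given permutation with probability at most $e^{-n^2}<1/n!$.

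The corresponding permuted copies of $\mathcal V_T$ lie in $\mathcal{PH}(c)$, and their joint convex hull contains $\mathcal{PH}(x)$. Thus $\nu(x)\le n^3|\mathcal V_T|$, and

$$L\le T+2n+n\log\big(e(2+T/n)\big)+3\log n\le\tau+O(R).\qquad\square$$

## 5 The `SplitAndCertify` Algorithm

The algorithm maintains an upper estimate of every $P_k$. It refines the order of $z$ only where these estimates reach their own upper hull.

### 5.1 Blocks and estimates

We keep a binary tree whose leaves partition the cuts. Initially the leaves are $\{0\}$, $[1,n)$ and $\{n\}$. A leaf $[a,b)$ stores $z_a,z_b,Z_a,Z_b$ and the unordered entries of ranks $a+1,\dots,b-1$. Initialization takes $O(n)$ time.

Let $h=\lceil\log^3n\rceil$. A block is *small* if $|B|\le h$, and *large* otherwise.

- To *open* a small leaf, we sort its entries and mark it *sorted*. The leaves $\{0\}$ and $\{n\}$ count as sorted.
- To *open* a large leaf, we partition its entries about a pivot of rank $p$. This creates children $[a,p)$ and $[p,b)$, each required to have size at most $|B|/2+|B|^{7/8}$.

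The deterministic version uses the median as pivot. The randomized version tries the median of $\lceil|B|^{3/4}\rceil$ independent samples until the size requirement holds. By Chebyshev's inequality, a trial fails with probability $O(|B|^{-1/2})$. So a split takes $|B|+O(|B|^{3/4})$ expected comparisons, even conditionally on the accepted pivot.

Block sizes decrease geometrically along each path, so the factors $1+2|B|^{-1/8}$ along it have bounded product. Hence:

$$\text{at most }\log(n/m)+O(1)\text{ nodes of size at least }m\text{ contain a given cut.}\tag{3}$$

Every block in the tree has size at least $h/3$, so there are $O(n/h)$ nodes.

For $k$ in an unsorted leaf $B$, define the estimate

$$\hat P_k=P_k+(0,\ Z^B_k-Z_k),$$

which can be computed from the stored data. In a sorted leaf, put $\hat P_k=P_k$. Opening a leaf never raises an estimate.

Write $\hat P_k=(W_k,\hat D_k)$. A leaf *wins at slope $\gamma$* if it contains the largest maximizer $k$ of $\hat D_k-\gamma W_k$. The slopes at which a leaf wins form an interval that is open at its lower end.

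Call $[a,b)$ *flat* if $c_a=c_b$. Call it a *plateau* if it is flat and $g_{a-1}=\dots=g_b=0$. On a plateau, $x_a=\dots=x_b=c_a$.

**Lemma 5.1.** *An unsorted leaf that wins at some slope is critical or is a plateau.*

### 5.2 Certifying plateaus

By (3), we can afford to open critical blocks. We cannot afford to open every plateau, since that would sort, for example, all the coordinates that a simplex projection sets to zero.

For a flat leaf $[a,b)$, let $\ell_a$ be the line through $P_{a-1},P_a$, and let $\ell_b$ be the line through $P_{b-1},P_b$. Both lines are known. The estimates of the leaf lie on the lower envelope of these two lines.

**Lemma 5.2.** *Let $B$ be an unsorted flat leaf.*

1. *If no estimate lies strictly above $\ell_a$ or $\ell_b$, then $B$ is a plateau.*
2. *Otherwise, let $B'$ win at the slope of one of these lines that has an estimate strictly above it. Then $B'\neq B$. If $B$ is a plateau, then $B'$ is neither sorted nor a plateau.*

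In case 1 we mark $B$ *certified*. Sorted and certified leaves are *finished*, and all other leaves are *pending*.

In case 2 we may learn only that one of two flat leaves is critical, and we then charge both. For this purpose each leaf has a *balance*, initially equal to

$$\omega(B)=\begin{cases}|B|&\text{if $B$ is large,}\\ |B|\log h&\text{if $B$ is small.}\end{cases}$$

**Algorithm 1** `SplitAndCertify`

```
γ ← +∞                                   {the leaf {0} wins}
while γ > −∞ do
    B ← the winner at γ
    if B is finished then
        γ ← infimum of the slopes at which B wins
    else if B is not flat then
        open B
    else if case 1 of Lemma 5.2 holds then
        mark B certified
    else
        B′ ← the leaf given by case 2 of Lemma 5.2
        if B′ is finished then open B
        else if B′ is not flat then open B′
        else
            subtract the smaller balance from those of B and B′
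            open one of B, B′ whose balance is now zero
end while
recover x from the finished leaves
```

### 5.3 Correctness and complexity

**Lemma 5.3.** *Winners and their winning intervals can be found in $O(\log n)$ time. The supporting data structure takes $O(\log^3n)$ time per opening, plus $O(|B|)$ when a leaf $B$ is sorted. All its tests are affine in $z$.*

**Proposition 5.4.** *Algorithm 1 stops after $O(n/h)$ iterations. The projection can then be recovered in $O(n)$ time using affine tests.*

**Theorem 5.5.** *For Euclidean or KL projection and all $c,z\in\Omega$, `SplitAndCertify` returns $\Pi(z)$. On every ordering of $z$, its randomized version makes at most $L+O(R)$ expected linear tests. Its deterministic version runs in $O(n+L)$ time.*

## 6 Consequences

Writing the output takes $\Omega(n)$ time, and $R=o(L)$ when $L/n\to\infty$. Theorems 4.2 and 5.5 therefore give optimal time $\Theta(n+L)$ among algorithms in our model. It remains to evaluate $L$.

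**The worst case.** Suppose the entries of $c$ have multiplicities $n_1,\dots,n_d$. Then

$$\nu(x)\le\frac{n!}{n_1!\cdots n_d!},$$

with equality at $x=c$. For equal multiplicities, the logarithm of this number is $n\log d-O(n)$. So the worst-case order of `MergeAndPool` cannot be improved as a function of $n$ and $d$, and the optimal number of tests is $(1+o(1))n\log d$ as $d\to\infty$.

**Points deep inside a face.** We use the following theorem of Naszódi, Nazarov and Ryabogin. If $K\subset\mathbb R^m$ is a convex body with centroid $0$ and $0<\delta<1/2$, then some polytope with at most $e^{O(m)}\delta^{-(m-1)/2}$ vertices is nested between $(1-\delta)K$ and $K$.

**Corollary 6.1.** *Let $F$ be a face of $\mathcal{PH}(c)$ of dimension $n-q$, with centroid $o$. If $x\in o+(1-\delta)(F-o)$ and $0<\delta<1/2$, then*

$$L\le n\log q+\tfrac n2\log(1/\delta)+O(n).$$

*Proof.* The face $F$ is a product of permutahedra given by an ordered partition of the coordinates. After groups on which $c$ is constant are split into singletons, there are exactly $q$ groups. So $F$ has at most $q^n$ images under permutations. Apply the cited theorem to each image and take all the resulting vertices. □

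The dependence on $\delta$ is attained by the ordinary permutahedron.

**Proposition 6.2.** *Let $c=(n,\dots,1)$ and $n^{-2}\le\delta<1/2$. For $z=x=(1-\delta)c+\delta\frac{n+1}2\mathbf 1$, we have*

$$L=\tfrac n2\log(1/\delta)\pm O(n).$$

*Proof.* The upper bound is Corollary 6.1 with $q=1$. For the lower bound, note that $g_k=\delta k(n-k)/2\le\delta n^2/8$. Let $w=\lceil n\sqrt\delta\rceil$. At the middle cut $k$ of any block $B$ of size $2w+1$,

$$X^B_k-X_k=(1-\delta)\frac{w(w+1)}2\ge\frac{\delta n^2}4 .$$

All such blocks are therefore critical, and $m_k\le2w+1\le5n\sqrt\delta$ for every $k$. If no block of this size fits, the same bound follows from $m_k\le n$. Now apply Theorem 3.3. □

In this family $d=n$ and there is exactly one pool. The optimal time is $\Theta(n)$ for constant $\delta$ and $\Theta(n\log n)$ for $\delta=1/n$. In particular, no algorithm in our model has an output-sensitive bound of the form $O(n\log(1+\text{number of pools}))$.

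## 7 Conclusion

For exact Euclidean and KL projection with linear tests, the cost of every input in random order is now determined up to lower-order terms. Our lower bound does not cover polynomial tests, word-level operations, approximate answers, or algorithms that may err. We also leave open whether $\nu(x)$ governs the cost for other Bregman divergences.

## References

- P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM*, 2017. arXiv:1505.00184.
- R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 1985.
- M. Blondel, O. Teboul, Q. Berthet and J. Djolonga. Fast differentiable sorting and ranking. *ICML*, 2020.
- K. Kaligosi, K. Mehlhorn, J. I. Munro and P. Sanders. Towards optimal multiple selection. *ICALP*, 2005.
- C. H. Lim and S. J. Wright. Efficient Bregman projections onto the permutahedron and related polytopes. *AISTATS*, 2016.
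- M. Naszódi, F. Nazarov and D. Ryabogin. Fine approximation of convex bodies by polytopes. arXiv:1705.01867.
- R. Negrinho and A. Martins. Orbit regularization. *NIPS*, 2014.
- M. H. Overmars and J. van Leeuwen. Maintenance of configurations in the plane. *Journal of Computer and System Sciences*, 1981.
- D. Suehiro, K. Hatano, S. Kijima, E. Takimoto and K. Nagano. Online prediction under submodular constraints. *ALT*, 2012.
- A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM Journal on Computing*, 1980.

## A Derivation of the Hull Formulation (2)

Let $\tilde H$ be the piecewise linear function with $\tilde H(0)=0$ and slope $y_k$ on $[W_{k-1},W_k]$. It is concave by (1). In the Euclidean case, $\tilde H(W_k)-D_k=g_k$ directly. In the KL case, summation by parts and (1) give

$$\tilde H(W_k)-D_k=\sum_{i\le k}y_i(g_i-g_{i-1})=y_kg_k+\sum_{i<k}(y_i-y_{i+1})g_i=y_kg_k .$$

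Thus $\tilde H$ lies on or above every $P_k$. Its endpoints and breakpoints occur at tight cuts, so they are among the $P_k$. Hence $\tilde H=H$.

## B Deferred Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 3.2.** Let $\mathcal{PH}(x)\subseteq\operatorname{conv}\mathcal V\subseteq\mathcal{PH}(c)$. Choose a random $v\in\mathcal V$ with $\mathbb Ev=x$.

*One block.* Fix one of the blocks $B=[a,b)$ and a witness $k$. Put $t=c_k$, and take $p$ from Lemma 3.1. Consider the nonnegative quantity

$$\Phi(v)=\sum_{i\le p}(t-v_i)_++\sum_{i>p}(v_i-t)_+=\sum_{i=1}^n(v_i-t)_+-\sum_{i\le p}(v_i-t).$$

By convexity and symmetry, $\sum_i(v_i-t)_+\le\sum_i(c_i-t)_+=C_k-kt$. Therefore

$$\mathbb E\Phi\le(C_k-kt)-(X_p-pt).$$

The cut $p$ maximizes $X_i-it$, so we may replace $p$ by $a$ or by $b$ in this bound. Using $C_k\le X^B_k$, we obtain

$$\mathbb E\Phi\le(k-a)(x_a-t),\qquad \mathbb E\Phi\le(b-k)(t-x_b).\tag{4}$$

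Say that $i$ is *misplaced at $B$* if either $i>p$ and $v_i>x_a$, or $i\le p$ and $v_i<x_b$. An index of the first kind contributes more than $x_a-t$ to $\Phi$. One of the second kind contributes more than $t-x_b$.

By (4), the expected numbers of the two kinds are at most $k-a$ and $b-k$. This remains true if $t\in\{x_a,x_b\}$, since then $\Phi=0$ almost surely and no index is misplaced. So at most $|B|$ indices are misplaced at $B$ in expectation.

*All blocks.* The blocks $B_j=[a_j,b_j)$ are disjoint. Hence some $v\in\mathcal V$ has at most $n$ pairs $(i,j)$ with $i$ misplaced at $B_j$. Put

$$\mu_j=\frac{x_{p_j}+x_{p_j+1}}2,\qquad \lambda(s)=|\{j:\mu_j>s\}|.$$

Then $x_{a_j}>\mu_j>x_{b_j}\ge x_{a_{j+1}}$, and $\lambda(x_i)=|\{j:p_j<i\}|$.

Suppose $\lambda(v_i)>\lambda(x_i)$. The difference counts the consecutive indices $j$ with $x_i\ge\mu_j>v_i$, all of which have $i\le p_j$. Each of them except the last satisfies $v_i<\mu_{j+1}<x_{b_j}$, so $i$ is misplaced at $B_j$.

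Suppose instead that $\lambda(v_i)<\lambda(x_i)$. The counted indices $j$ have $i>p_j$. Each of them except the first satisfies $v_i\ge\mu_{j-1}>x_{a_j}$, so again $i$ is misplaced at $B_j$.

Applying $\lambda$ entrywise and summing over $i$, we get

$$\|\lambda(v)-\lambda(x)\|_1\le2n .$$

*Counting.* Apply this argument to $\pi^{-1}\mathcal V$ for each permutation $\pi$. Each of the $M(p)$ distinct vectors $\lambda(\pi x)$ is then within $\ell_1$ distance $2n$ of $\lambda(v)$ for some $v\in\mathcal V$. The number of integer vectors of $\ell_1$ norm at most $2n$ is at most

$$2^{2n}\Big(\sum_{s\in\mathbb Z}2^{-|s|}\Big)^n=12^n.$$

Hence $M(p)\le12^n|\mathcal V|$. □

**Proof of Theorem 3.3.** Choose critical blocks $B_1<\dots<B_r$ greedily. At each step, among the critical blocks entirely to the right of those already chosen, take one whose last cut $q_j$ is smallest. Every critical block then contains some $q_j$. Put $q_0=0$, $q_{r+1}=n$ and $s_j=q_j-q_{j-1}$. We show that both $L$ and $E$ equal $\log M(q)\pm O(n)$.

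*Lower bound on $L$.* The cuts from Lemma 3.2 satisfy $q_{j-1}<p_j\le q_j$. So $q$ divides each segment of $p$ into at most two parts, and $M(q)\le M(p\cup q)\le2^nM(p)$. Thus $\nu(x)\ge24^{-n}M(q)$.

*Upper bound on $L$.* Let $S$ consist of the vectors $v$ that satisfy, on every segment $\{a,\dots,b\}=\{q_{j-1}+1,\dots,q_j\}$,

$$\sum_{i=a}^bv_i=\sum_{i=a}^bx_i,\qquad x_b\le v_i\le x_a\quad(a\le i\le b).$$

Then $x\in S$. Sorting $v\in S$ within segments sorts it completely. Its $k$th prefix sum is then $X_k$ at the end of a segment, and at most $X^B_k$ for $k\in B=[a,b)$.

This block contains no $q_j$, so it is not critical. Hence $X^B_k\le C_k$; when $x_a=x_b$, this holds because $X^B_k=X_k$. It follows that $S\subseteq\mathcal{PH}(c)$.

The polytope $S$ is defined by equations and $2n$ inequalities, so it has at most $4^n$ vertices. It has at most $M(q)$ images under permutations. Thus $\nu(x)\le4^nM(q)$.

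*Lower bound on $E$.* For $j\le r$, the block $\{q_{j-1}+1,\dots,q_j\}$ contains $B_j$, so $m_k\le s_j$ at each of its cuts. Since $s_{r+1}\log(n/s_{r+1})\le n$,

$$\log M(q)\le\sum_{j=1}^{r+1}s_j\log(n/s_j)\le E+n .$$

*Upper bound on $E$.* Let $k=q_{j-1}+i$ with $0\le i<s_j$. A critical block containing $k$ must contain $q_{j-1}$ or $q_j$. Setting $m_0=1$, we have

$$m_k\ge\min(i+1,\ s_j-i)\ge\frac{(i+1)(s_j-i)}{s_j}.$$

The product of the right side over $i$ is $(s_j!)^2/s_j^{s_j}\ge s_j!\,e^{-s_j}$. Therefore

$$E\le n\log n-\sum_j\log s_j!+n\log e\le\log M(q)+2n\log e.\qquad\square$$

### B.2 Proofs for Section 4

**Proof of Lemma 4.1.** At most $2^T$ leaves have depth at most $T$. Fix one with nonempty cell $Q$ and output formula $f$. The set $Q$ is convex and is defined by at most $T+n$ strict or weak linear inequalities, including those of $\Omega$.

*Step 1: one pooling formula holds on $Q$.* Let $\mathcal I=(I_1,I_2,\dots)$ be an ordered partition of the input positions. Assign the first $|I_1|$ entries of $c$ to $I_1$, the next $|I_2|$ to $I_2$, and so on. Let $C^{(j)}$ be the sum assigned to $I_j$.

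For $i\in I_j$, define $\Pi_{\mathcal I}(u)_i=u_i-\rho_j(u)$ in the Euclidean case, and $\Pi_{\mathcal I}(u)_i=u_i/\rho_j(u)$ in the KL case. Here $\rho_j(u)$ is chosen so that these coordinates sum to $C^{(j)}$. Each map $\Pi_{\mathcal I}$ is analytic on $\Omega$. By (1), every $u\in\Omega$ satisfies $\Pi(u)=\Pi_{\mathcal I}(u)$ for some $\mathcal I$.

The finitely many relatively closed sets $\{u\in Q:f(u)=\Pi_{\mathcal I}(u)\}$ therefore cover $Q$. One of them has interior in the affine hull of $Q$. For this $\mathcal I$, analyticity and continuity give $\Pi=f=\Pi_{\mathcal I}$ on all of $Q$.

*Step 2: the orderings of $z$ in $Q$ lie in at most $4^n$ affine slices of $Q$, on each of which $\Pi$ is affine.* In the Euclidean case, $Q$ itself serves.

In the KL case, call a group *constant* if its assigned entries of $c$ are equal. For $u\in Q$, the vector $\Pi(u)\in\mathcal{PH}(c)$ has group sums $C^{(j)}$. So each of its coordinates in $I_j$ is at most the largest entry assigned to $I_j$. On a constant group, all coordinates must therefore equal that entry.

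Along the remaining groups, the means $C^{(j)}/|I_j|$ strictly decrease. Suppose $u=\pi z\in Q$. Each $\rho_j(u)$ is then an entry of the fixed vector $y$. For nonconstant groups $j<j'$, some coordinate of $\Pi(u)$ in $I_j$ exceeds one in $I_{j'}$. Since $x$ and $y$ are both nonincreasing, $\rho_j(u)\ge\rho_{j'}(u)$.

There are at most $4^n$ nonincreasing sequences of a given length at most $n$ drawn from $n$ values. Fixing such a sequence imposes the linear equations $\sum_{i\in I_j}u_i=\rho_jC^{(j)}$ on the nonconstant groups, and it makes $\Pi$ affine.

*Step 3: counting vertices.* Let $S$ be a nonempty slice, and let $A$ be an affine map agreeing with $\Pi$ on $S$. The closure $\bar S$ is a polyhedron defined by equations and at most $T+n$ inequalities. It has at most

$$\sum_{i\le n}\binom{T+n}{i}\le\binom{T+2n}{n}$$

minimal faces. Its image $A(\bar S)$ lies in $\mathcal{PH}(c)$ and is thus bounded. So $A$ is constant along the recession directions of $\bar S$, and $A(\bar S)$ is the convex hull of one point per minimal face.

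Let $\mathcal V_T$ collect these points over all leaves and slices. □

### B.3 Proofs for Section 5

**Proof of Lemma 5.1.** Let $B=[a,b)$ win at $\gamma$, with maximizer $k$. We first show that some cut $j\in B$ has $X^B_j\ge C_j$. Any tight cut of $B$ has this property, so suppose there is none.

By (1), $y_a=\dots=y_b$, and hence $Z^B_k-Z_k=\sigma_k(X^B_k-X_k)$. The line of slope $\gamma$ through $\hat P_k$ lies on or above every estimate, and so on or above $H$. By (2), $Z^B_k-Z_k\ge\sigma_kg_k$. Thus $X^B_k\ge C_k$.

If $x_a>x_b$, then $B$ is critical. Otherwise $X^B_j=X_j$, so the cut $j$ is tight. Then $g_{j-1},g_{j+1}\ge0$ give

$$x_j\ge c_j\ge c_{j+1}\ge x_{j+1}=x_j.$$

So equality holds throughout, and $j-1$ and $j+1$ are tight too. Repeating this argument across $B$ shows that $B$ is a plateau. □

**Proof of Lemma 5.2.** In case 1, no $P_k$ lies above either line. Thus $P_{a-1}$ and $P_b$ lie on $H$, and $g_{a-1}=g_b=0$. On $\{a-1,\dots,b\}$ the increments $c_a-x_k$ of $g$ are nondecreasing. So $g$ is convex and nonnegative there, and it must vanish.

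In case 2, $B'$ contains an estimate strictly above the chosen line. No estimate of $B$ does, so $B'\ne B$.

Suppose $B$ is a plateau. Then $\ell_a$ and $\ell_b$ support $H$, with slopes $y_a\ge y_b$. No point of a sorted leaf lies above either line. Consider another plateau leaf $[a',b')$.

- If $a'\ge b$, its estimates lie on or below the line of slope $y_{a'}\le y_b$ through $P_{a'}$, at abscissas at least $W_{a'}$.
- If $b'\le a$, they lie on or below the line of slope $y_{b'}\ge y_a$ through $P_{b'}$, at abscissas at most $W_{b'}$.

In both cases they lie on or below $\ell_a$ and $\ell_b$. So $B'$ is not a plateau. □

**Proof of Lemma 5.3.** In an unsorted leaf, a binary search finds where the minimum defining $Z^B_k$ switches branches. On each branch, the slope from $\hat P_{i-1}$ to $\hat P_i$ is $\zeta-c_i$ or $\zeta/c_i$, for a fixed $\zeta\in\{z_a,z_b\}$. This is nondecreasing in $i$, so the estimates on a branch form a convex chain. Only the endpoints of the two branches can be largest maximizers.

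Beneath each unsorted leaf, attach a balanced tree on these at most four points. Beneath each sorted leaf, attach one on all its points. The extended tree has height $O(\log n)$.

At an internal node, consider the maximum of $\hat D_k-\gamma W_k$ over the right subtree minus the maximum over the left subtree. This is continuous and strictly decreasing in $\gamma$, and it has a unique zero $\beta$, which we store.

A query at $\gamma$ descends to the left exactly when $\gamma>\beta$. The lower end of a leaf's winning interval is the largest $\beta$ at a left turn on the path to it, or $-\infty$ if there is no left turn.

To compute $\beta$ at a node of height $\eta$, observe that two descents compare it with any given number in $O(\eta)$ time. We can therefore simulate the descents at the unknown slope $\beta$ in both subtrees in $O(\eta^2)$ time. The slope between the two points reached is $\beta$.

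Building the tree of a sorted leaf thus takes $O(|B|\sum_\eta\eta^22^{-\eta})=O(|B|)$ time. Recomputing all ancestors after an opening takes $O(\log^3n)$ time.

Given the earlier test outcomes, every abscissa is constant and every height is affine in $z$. All slopes, and all tests, are therefore affine in $z$. □

**Proof of Proposition 5.4.** Estimates never rise, and those of finished leaves never change. So a finished leaf that wins at some slope continues to win there. This gives the invariant that finished leaves win at all slopes greater than the current $\gamma$.

Every iteration that does not decrease $\gamma$ opens or certifies a node, so there are $O(n/h)$ such iterations. The finished leaves at which $\gamma$ is decreased occur in left-to-right order, and a leaf can be repeated only after an opening. These iterations therefore also number $O(n/h)$.

At termination, a finished leaf wins at every slope $\gamma$. We claim that this leaf contains a maximizer of $D_k-\gamma W_k$. This is clear for a sorted leaf. For a certified leaf $[a,b)$, there are three cases.

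- If $y_b\le\gamma\le y_a$, some $k\in[a,b)$ has $y_k\ge\gamma\ge y_{k+1}$. This cut is tight, so it is a maximizer.
- If $\gamma>y_a$, the best estimate in the leaf is $\hat P_a=P_a$.
- If $\gamma<y_b$, the best estimate in the leaf is $\hat P_{b-1}=P_{b-1}$.

Hence every vertex of $H$ lies in a finished leaf.

Take all points of sorted leaves, together with $P_a$ and $P_{b-1}$ from each certified leaf. They are already in left-to-right order, so one `PAV` scan computes their upper hull in $O(n)$ time. This hull agrees with $H$ outside the intervals $(W_a,W_{b-1})$ of certified leaves.

Entries with ranks $a,\dots,b$ of a certified leaf receive the value $c_a$. Every other entry $i$ receives $z_i-y_i$ or $z_i/y_i$, with $y_i$ read from the hull. The unordered entries of a pending leaf share one value of $y$, because none of the leaf's cuts is a vertex of $H$. □

**Proof of Theorem 5.5.** Correctness is Proposition 5.4. By that proposition and Lemma 5.3, all work other than splitting and sorting takes $O(n+(n/h)\log^3n)=O(n)$ time. We bound the remaining work in three parts, using $E=L\pm O(n)$. The sums below range over nodes of the final tree.

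*Large critical nodes.* A critical node containing $k$ has size at least $m_k$. By (3),

$$\sum_{B\text{ critical}}|B|\le\sum_k\Big(\log\frac n{m_k}+O(1)\Big)=E+O(n).$$

The extra comparisons due to sampling have expected total of order

$$\sum_B|B|^{3/4}=\sum_k\sum_{B\ni k}|B|^{-1/4}=O(n).$$

*Small critical nodes.* These are disjoint. Let their total size be $\theta n$, where $0\le\theta\le1$. Each of their cuts has $m_k\le h$, so $E/n\ge\theta\log(n/h)$. By concavity of the logarithm,

$$\log(1+E/n)\ge\theta\log\big(1+\log(n/h)\big)=\Omega(\theta\log h).$$

Their total weight $\omega$ is therefore $\theta n\log h=O(R)$. This also bounds the cost of sorting them.

*Noncritical nodes.* By Lemmas 5.1 and 5.2, every opening outside the balance step opens a critical node. In each balance step, at least one of the two flat leaves is critical. A noncritical node is opened only after its whole weight has been subtracted. So the opened noncritical nodes have total weight at most twice that of the flat critical nodes.

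To bound the latter, fix a maximal run of $s$ entries of $c$ with common value $t$. By Lemma 3.1, each critical block inside this run contains a cut $p$ with $x_p>x_{p+1}$ and $x_p\ge t\ge x_{p+1}$. There are at most two such cuts. The nodes inside the run that contain either one have geometrically decreasing sizes, which sum to $O(s)$.

Summing over runs, the flat critical nodes have total size $O(n)$. With the bound on small critical nodes, their total weight is $O(R)$. Opening noncritical nodes thus costs $O(R)$.

Altogether, the randomized version makes $E+O(R)=L+O(R)$ expected tests. With deterministic linear-time selection, each opening takes $O(\omega(B))$ time, for a total of $O(L+R)=O(n+L)$. □
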